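# Exact Error Asymptotics for Dirichlet Optimal Control Problems on Randomly Disturbed Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear finite elements for an $L^2$ Dirichlet boundary control problem on a convex polyhedron are studied on uniformly refined meshes whose interior nodes receive independent, identically distributed displacements of the order of the mesh size $h$. The desired state is Lipschitz continuous, and strict complementarity is assumed. If the largest edge angle $\omega$ is smaller than $2\pi/3$, the control error divided by $h$ converges almost surely to a deterministic constant. This constant is positive whenever the optimal control is nonzero and the support of the displacement law contains a neighborhood of the origin, however small. In that case two independent disturbances give an asymptotically exact error estimator. For larger angles the limit exists away from the edges of the coarse mesh. The first order error term has mean zero, and under a measure condition on the active set the expected discrete control converges with every order below $\min(3/2,\pi/\omega-1/2)$.

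## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded convex polyhedron with largest interior edge angle $\omega_\Omega$. We study the Dirichlet control problem

$$
\text{minimize}\quad J(q,u)=\frac12\|u-u_d\|_{L^2(\Omega)}^2+\frac\alpha2\|q\|_{L^2(\partial\Omega)}^2 \tag{1a}
$$

subject to

$$
-\Delta u=0\ \text{ in }\Omega,\qquad u=q\ \text{ on }\partial\Omega,\qquad q_a\le q\le q_b\ \text{ a.e. on }\partial\Omega. \tag{1b}
$$

Throughout, $\alpha>0$, the bounds are real numbers with $q_a<0<q_b$, and $u_d$ is Lipschitz continuous. We write $\bar q$ for the optimal control and $\bar q_h$ for its finite element approximation.

Upper bounds for the error were proved in [4, 13, 2, 16] on polygons and in [6] on smooth domains. For quasi-uniform meshes of convex polyhedra, Pfefferer and Vexler [15] obtained every order below $\min(1,\pi/\omega_\Omega-\frac12)$, and the bound $ch|\ln h|$ if $\omega_\Omega<2\pi/3$. In the latter case the regularity of $\bar q$ would allow an order above one. In two dimensions, orders up to $3/2$ are in fact known on structured meshes [6, 2]. The evidence known to us that first order is the limit on general meshes is numerical. For their experiment on the cube, the authors of [15] disturb the mesh in order to suppress superconvergence.

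We ask what error such a disturbance creates. As a model, every interior node of a uniformly refined mesh is moved by $h$ times an independent random vector with a fixed law $\nu$, and the boundary nodes are kept. The amplitude is restricted only by the requirement that no cell degenerates. Our results hold for both the variational and the cellwise linear discretization of the control.

- *Expansion of the discrete normal derivative.* For every admissible disturbance, random or not, Theorem 1 identifies the first order term in the error of the variational normal derivative. It is given by a problem on a half-space mesh.

- *Exact size of the control error.* Under strict complementarity and for $\omega_\Omega<2\pi/3$, Theorem 4 shows that almost surely
$$
\lim_{h\to0}\frac{\|\bar q-\bar q_h\|_{L^2(\partial\Omega)}^2}{h^2}=\int_{\{q_a<\bar q<q_b\}}\bar b^{\mathsf T}\Sigma\,\bar b,\qquad \bar b=\nabla_\tau\bar q+\frac{u_d-\bar q}{\alpha}\,n. \tag{2}
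$$
Here $\nabla_\tau$ is the tangential gradient and $n$ the outer normal. The piecewise constant matrix $\Sigma$ depends only on the coarse mesh and on $\nu$. On an arbitrary convex polyhedron, the corresponding formula holds on subsets of the boundary that stay away from the coarse edges.

- *Sharpness of first order.* If the support of $\nu$ contains a neighborhood of the origin, then $\Sigma$ is positive definite for every coarse mesh (Theorem 2). The limit (2) is then positive for all data with $\bar q\ne0$.

- *Superconvergence in the mean.* The first order term has expectation zero. Under a measure condition on the active set, $\mathbb E\bar q_h$ converges with every order below $\min(\frac32,\pi/\omega_\Omega-\frac12)$ (Corollary 6). This includes the undisturbed meshes. Where the limit (2) is positive, two independent solves give an asymptotically exact error estimator (Corollary 5).

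The weighted estimate behind Theorem 1 adapts the technique of Rannacher and Scott [17], and its use for localization is in the spirit of Schatz [18]. Half-space problems play a similar role in stochastic homogenization, see, e.g., [8]. The passage to the control problem is a supercloseness argument, cf. [14]. Random node displacements were proposed as a tool for error estimation by Abdulle and Garegnani [1], who analyze their estimators in one dimension. We are not aware of an earlier limit theorem of the form (2), even for the normal derivative of the Poisson problem.

Sections 2 and 3 contain the regularity results for the Poisson equation and for the control problem. Section 4 introduces the meshes and proves the expansion of the normal derivative. Section 5 studies its leading term for random disturbances. The discrete control problem is treated in Section 6.

## 2 Regularity results for the Poisson equation

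We set

$$
\lambda_\Omega=\pi/\omega_\Omega,\qquad \theta_\Omega=\min(\lambda_\Omega-1,1),\qquad s_\Omega=\min(\lambda_\Omega-1,\tfrac12).
$$

The distance to the edges of $\Omega$ is denoted by $d$, and $[\cdot]_{\theta,B}$ is the Hölder seminorm on $B$. Generic constants $c$ may depend on the data, the coarse mesh, the maximal amplitude of the disturbance and the chosen exponents. They never depend on $h$ or on the particular disturbance.

**Lemma 1.** *Let $0<\theta<\theta_\Omega$, and let $z\in H_0^1(\Omega)$ solve $-\Delta z=f\in L^\infty(\Omega)$. Then $z\in C^{1,\theta}(\bar\Omega)$, and $\partial_nz\in C^{0,\theta}(\partial\Omega)$ vanishes on the edges. If $f\in C^{0,\theta}(\bar\Omega)$, then on $B_x=\bar\Omega\cap B(x,c_0d(x))$, with a fixed $c_0>0$,*

$$
\|\nabla^2z\|_{L^\infty(B_x)}\le c\,d(x)^{\theta-1},\qquad [\nabla^2z]_{\theta,B_x}\le c\,d(x)^{-1}. \tag{3}
$$

*Proof.* By convexity, $\Omega$ lies in the wedge formed by the two faces at any edge. Use cylindrical coordinates $(R,\varphi)$ about this edge, with $\varphi=0$ on the bisector, and choose $1+\theta<\mu<\lambda_\Omega$. The function $R^{1+\theta}\cos\mu\varphi$ is nonnegative on $\Omega$, and

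$$
-\Delta(R^{1+\theta}\cos\mu\varphi)=\big(\mu^2-(1+\theta)^2\big)R^{\theta-1}\cos\mu\varphi\ge c>0 .
$$

The maximum principle, applied for every edge, gives $|z|\le c\,d^{1+\theta}$.

For small $c_0$, the ball $B(x,2c_0d(x))$ meets at most one face. The scaled interior and flat boundary estimates [9, Chapters 4 and 8] give $|\nabla z(x)|\le c\,d(x)^\theta$ and $[\nabla z]_{\theta,B_x}\le c$, as well as (3) if $f\in C^{0,\theta}(\bar\Omega)$. If $y\notin B_x$, then $d(x)+d(y)\le c|x-y|$, so that $|\nabla z(x)|+|\nabla z(y)|\le c|x-y|^\theta$. This proves the global statements. ∎

## 3 Optimal control problem

Let $S$ be the very weak harmonic extension. We recall the following facts from [15, Theorems 5, 9 and 11]. There holds

$$
\|Sq\|_{L^2(\Omega)}\le c\|q\|_{H^{-1/2}(\partial\Omega)}. \tag{4}
$$

Problem (1) has a unique solution $\bar q$, and $\bar u=S\bar q$ belongs to $H^{1+s}(\Omega)$ for $s<s_\Omega$. If $\bar z\in H^2(\Omega)\cap H_0^1(\Omega)$ solves $-\Delta\bar z=\bar u-u_d$, then

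$$
\bar q=P(g),\qquad g=\alpha^{-1}\partial_n\bar z,
$$

where $P$ is the pointwise projection onto $[q_a,q_b]$.

Since $\bar u$ is bounded, Lemma 1 gives $g,\bar q\in C^{0,\theta}(\partial\Omega)$ for $\theta<\theta_\Omega$. Harmonic extension preserves this regularity on convex domains: at $x_0\in\partial\Omega$, the Poisson integral of $|\cdot-x_0|^\theta$ in a supporting half-space is a barrier. Hence $\bar u-u_d\in C^{0,\theta}(\bar\Omega)$, and $\bar z$ satisfies (3).

We define

$$
\mathcal I=\{q_a<g<q_b\},\qquad m(t)=\big|\{x\in\partial\Omega:\operatorname{dist}(g(x),\{q_a,q_b\})\le t\}\big|,\qquad \bar b=\alpha^{-1}(\nabla^2\bar z)\,n .
$$

*Strict complementarity* means $m(0)=0$, and it implies $m(t)\to0$ as $t\to0$. On each face we have $\partial_n^2\bar z=\Delta\bar z=u_d-\bar q$. Thus on $\mathcal I$ the vector $\bar b$ has the form stated in (2).

## 4 Discretization estimates for the normal derivative

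### 4.1 Disturbed meshes

Fix a conforming tetrahedral mesh of $\Omega$, called the coarse mesh. For a coarse cell $T$ with vertices $a_0,\dots,a_3$, put $v_i=a_i-a_{i-1}$ with indices modulo 4. These four vectors sum to zero and generate a lattice $\mathbb L$. The tetrahedra

$$
\operatorname{conv}\{y,\ y+v_i,\ y+v_i+v_j,\ y+v_i+v_j+v_k\},\qquad y\in\mathbb L,\quad i,j,k\text{ distinct},
$$

form the Freudenthal triangulation $\mathcal K_T$ of $\mathbb R^3$. For $h=1/N$, $N\in\mathbb N$, the mesh $a_0+h\mathcal K_T$ divides $T$ into $N^3$ cells. Together these cells form the usual uniform refinement of the coarse mesh [3]. We always take $h$ sufficiently small.

Fix $\delta>0$ such that no cell of any $\mathcal K_T$ degenerates when each vertex is moved by at most $\delta$. A *disturbed mesh* is obtained by moving every interior node $x$ of the refined mesh to $x+h\xi_x$, where $|\xi_x|\le\delta$. These meshes are uniformly shape regular and quasi-uniform.

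Let $\widehat V_h$ be the space of continuous piecewise linear functions, with nodal basis $\phi_x$ and Lagrange interpolation $i_h$. Let $V_h=\widehat V_h\cap H_0^1(\Omega)$, and let $V_h^\partial$ be the space of traces. The latter does not depend on the disturbance.

For $z$ as in Lemma 1, let $z_h\in V_h$ be its Ritz projection. The variational normal derivative $\partial_n^hz_h\in V_h^\partial$ is defined by

$$
(\partial_n^hz_h,v_h)_{\partial\Omega}=(\nabla z_h,\nabla v_h)-(f,v_h)\qquad\text{for all }v_h\in\widehat V_h .
$$

By Green's formula, at every boundary node $x$,

$$
(\partial_n^hz_h-\partial_nz,\phi_x)_{\partial\Omega}=-(\nabla(z-z_h),\nabla\phi_x). \tag{5}
$$

We will use the following consequence of [12, Theorem 12], valid for quasi-uniform meshes of convex polyhedra:

$$
\|z-z_h\|_{L^\infty(\Omega)}\le c|\ln h|\,\|z-i_hz\|_{L^\infty(\Omega)}. \tag{6}
$$

### 4.2 A half-space problem

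Let $F\subset\partial\Omega$ be a face of a coarse cell $T$, with outer normal $n$, and let $\mathbb H=\{y:n\cdot y<0\}$. We renumber the generators so that $v_1,v_2$ are parallel to $F$ and $v_3\in\mathbb H$. Then $\mathcal K_T$ restricts to a mesh of $\mathbb H$ with nodes $j=j_1v_1+j_2v_2+j_3v_3$, $j_3\ge0$. We call $j_3$ the layer of $j$. The sets of boundary and interior nodes are $\mathbb L_0$ and $\mathbb L_+$.

A *configuration* $\xi=(\xi_j)_{j\in\mathbb L_+}$ with $|\xi_j|\le\delta$ defines a disturbed mesh of $\mathbb H$, with nodal basis $\phi_j$ and interpolation $i_1$. Let $V(\xi)$ be the closed span of the $\phi_j$, $j\in\mathbb L_+$, in the homogeneous space $\dot H_0^1(\mathbb H)\subset L^6(\mathbb H)$.

Let $U$ be the Poisson integral of the trace of $\phi_0$, and let $U_\xi\in\phi_0+V(\xi)$ be its discrete harmonic extension. Then

$$
Y=U-U_\xi\in\dot H_0^1(\mathbb H),\qquad(\nabla Y,\nabla v)=0\quad\text{for all }v\in V(\xi).
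$$

For large $|y|$ we have $|\nabla^kU(y)|\le c|y|^{-2-k}$. In this subsection, norms without a subscript are $L^2(\mathbb H)$ norms.

**Lemma 2.** *For $1\le a<\frac52$ there holds*

$$
\|(1+|y|)^a\nabla Y\|+\|(1+|y|)^{a-1}Y\|\le c .
$$

*Consequently, for every $\vartheta<1$,*

$$
\int_{\mathbb H}(1+|y|)^\vartheta|\nabla Y|+(1+|y|)^{\vartheta-1}|Y|\,dy\le c. \tag{7}
$$

*Proof.* Let $\sigma=\min(L+|y|,M)$ with $M\ge L\ge1$. The constants $c$ below do not depend on $L$ or $M$.

Since $0\le2a-2<3$, the weight $\sigma^{2-2a}$ is the maximum of an $A_1$ weight and a constant. By scaling, its Muckenhoupt constant is bounded independently of $L$ and $M$. For $\psi\in C_c^\infty(\mathbb H)$, let $w$ be the Newton potential of the odd extension of $\psi$. Calderón–Zygmund operators are bounded on $L^2$ with $A_2$ weights [5], so $\|\sigma^{1-a}\nabla^2w\|\le c\|\sigma^{1-a}\psi\|$. From $(Y,\psi)=(\nabla Y,\nabla(w-i_1w))$ we obtain

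$$
\|\sigma^{a-1}Y\|\le c\|\sigma^{a-1}\nabla Y\|\le cL^{-1}\|\sigma^a\nabla Y\|<\infty. \tag{8}
$$

Next, $W=i_1U-U_\xi\in V(\xi)$ satisfies $(\nabla W,\nabla v)=(\nabla(i_1U-U),\nabla v)$ for $v\in V(\xi)$. We take $v=i_1(\sigma^{2a}W)$. On a cell $K$, with $\sigma_K=\max_K\sigma$, an inverse estimate gives

$$
\|\nabla v-\sigma_K^{2a}\nabla W\|_{L^2(K)}=\|\nabla i_1((\sigma^{2a}-\sigma_K^{2a})W)\|_{L^2(K)}\le c\,\sigma_K^{2a-1}\|W\|_{L^2(K)} .
$$

By Young's inequality,

$$
\|\sigma^a\nabla W\|\le c\|\sigma^a\nabla(U-i_1U)\|+c\|\sigma^{a-1}W\| .
$$

The function $U-i_1U$ is locally bounded in $H^1$. Both it and its gradient are $O(|y|^{-4})$ at infinity. As $a<\frac52$, it follows that

$$
\|\sigma^a\nabla Y\|\le C(L)+c\|\sigma^{a-1}Y\| .
$$

We insert (8), fix $L$ large enough to absorb the last term, and let $M\to\infty$. Estimate (7) follows from the Cauchy–Schwarz inequality with $a>\frac32+\vartheta$. ∎

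The homogeneous quadratic polynomials that vanish on $\partial\mathbb H$ are

$$
p_b(y)=(n\cdot y)(b\cdot y)-\tfrac12(b\cdot n)(n\cdot y)^2,\qquad b=(\nabla^2p_b)\,n\in\mathbb R^3 .
$$

Since $|\nabla(p_b-i_1p_b)|\le c|b|$, estimate (7) allows us to define $\Lambda(\xi)\in\mathbb R^3$ by

$$
\Lambda(\xi)\cdot b=\int_{\mathbb H}\nabla(p_b-i_1p_b)\cdot\nabla Y\,dy. \tag{9}
$$

We call a function $\Phi$ of the configuration *quasi-local* if it is bounded, continuous in the product topology, and satisfies, for every $\vartheta<1$ and $R\ge1$,

$$
|\Phi(\xi)-\Phi(\xi')|\le c_\vartheta R^{-\vartheta}\qquad\text{whenever }\xi_j=\xi_j'\text{ for }|j|\le R .
$$

In the next two lemmas, $B_R=\mathbb H\cap B(0,R)$ and $A_R=B_{3R/4}\setminus B_{R/8}$. We fix $R_0$ such that all cells have diameter below $R_0/8$. The smooth cutoff $\chi$ equals one on $B_{R/4}$, vanishes outside $B_{R/2}$ and satisfies $|\nabla^k\chi|\le cR^{-k}$. For $R\ge R_0$, all cells on which $\chi$ is not constant lie in $A_R$.

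**Lemma 3.** *The function $\Lambda$ is quasi-local.*

*Proof.* Boundedness follows from (7). Let $\xi$ and $\xi'$ agree for $|j|\le R$, where $R\ge R_0$. On $B_{3R/4}$, the difference $W=U_\xi-U_{\xi'}=Y'-Y$ is discrete harmonic, and it vanishes on $\partial\mathbb H$. Testing with $i_1(\chi W)$ and using Lemma 2 gives

$$
\|\nabla W\|_{L^2(B_{R/8})}^2\le c\|\nabla W\|_{L^2(A_R)}^2+cR^{-2}\|W\|_{L^2(A_R)}^2\le cR^{-2a}.
$$

With $a=\frac32+\vartheta$ we get $\|\nabla W\|_{L^1(B_{R/8})}\le cR^{-\vartheta}$. By (7), the part of (9) outside $B_{R/8}$ is $O(R^{-\vartheta})$ for both configurations. This proves the required estimate.

In particular, $\Lambda$ is the uniform limit of the functions obtained by setting all but finitely many $\xi_j$ to zero. These are continuous, since the stiffness matrix depends continuously on finitely many node positions and the tails of (9) are uniformly small. ∎

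**Lemma 4.** *Let $\theta,\vartheta\in(0,1)$ and $R\ge R_0$. Let $z\in C^{2,\theta}(\bar B_R)$ and a finite element function $z_1$ vanish on $\partial\mathbb H$. Suppose that $e=z-z_1$ satisfies $(\nabla e,\nabla\phi_j)=0$ for all $j\in\mathbb L_+$ with $\operatorname{supp}\phi_j\subset\bar B_R$. Then, with $b=\nabla^2z(0)\,n$,*

$$
|(\nabla e,\nabla\phi_0)+\Lambda(\xi)\cdot b|\le cR^{-\vartheta}\big(\|e\|_{L^\infty(B_R)}+\|\nabla^2z\|_{L^\infty(B_R)}\big)+c[\nabla^2z]_{\theta,B_R}.
$$

*Proof.* Denote the sum in parentheses by $E$. Since $e=(z-i_1z)+i_1e$, we have $|\nabla e|\le cE$ on $B_{3R/4}$.

The function $i_1(\chi U_\xi)$ has the same trace as $\phi_0$. Cellwise interpolation estimates, (7) and the decay of $U$ give

$$
\|\nabla(\chi U_\xi-i_1(\chi U_\xi))\|_{L^1(\mathbb H)}\le cR^{-1}\|\nabla U_\xi\|_{L^1(A_R)}+cR^{-2}\|U_\xi\|_{L^1(A_R)}\le cR^{-1}.
$$

The orthogonality of $e$ therefore implies

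$$
(\nabla e,\nabla\phi_0)=(\nabla e,\nabla(\chi U))-(\nabla e,\nabla(\chi Y))+O(ER^{-1}).
$$

As $U$ is harmonic and $e$ vanishes on $\partial\mathbb H$, the first term equals

$$
-(e,2\nabla\chi\cdot\nabla U+U\Delta\chi)=O(ER^{-1}).
$$

In the second term we move $\chi$ to the other factor. By (7) and the orthogonality of $Y$,

$$
(\nabla e,\nabla(\chi Y))=\big(\nabla(\chi e-i_1(\chi e)),\nabla Y\big)+O(ER^{-\vartheta}).
$$

The region outside $B_{R/8}$ contributes $O(ER^{-\vartheta})$ both to this integral and to (9). On $B_{R/8}$ we have $\chi e-i_1(\chi e)=z-i_1z$. Since $\nabla^2z(0)=\nabla^2p_b$,

$$
|\nabla(z-i_1z)-\nabla(p_b-i_1p_b)|\le c(1+|y|)^\theta[\nabla^2z]_{\theta,B_R}.
$$

One more application of (7) finishes the proof. ∎

For $j\in\mathbb L_0$ and a function $\Phi$ of the configuration, we write $\Phi_j(\xi)=\Phi(\xi_{\cdot+j})$. The boundary mass matrix $M_{jk}=(\phi_j,\phi_k)_{\partial\mathbb H}$ is a convolution whose symbol is a positive trigonometric polynomial. The entries of its inverse therefore decay exponentially. Hence

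$$
\Xi=\sum_{k\in\mathbb L_0}(M^{-1})_{0k}\Lambda_k\quad\text{is quasi-local, and}\quad\sum_{k\in\mathbb L_0}M_{jk}\Xi_k=\Lambda_j. \tag{10}
$$

### 4.3 The expansion

Let $\mathcal S$ be the union of the coarse edges on $\partial\Omega$. For a given $\theta$, put

$$
r(x)=\operatorname{dist}(x,\mathcal S)\le d(x),\qquad\eta_h(x)=\frac{h^{1+\theta}}{r(x)+h}.
$$

A disturbed mesh of $\Omega$ gives a configuration for each coarse boundary face $F\subset\partial T$, as follows. Let $a_F$ be a vertex of $F$. If $a_F+hj$ lies in the interior of $T$, then $\xi_j$ is the scaled displacement of this node. The remaining *auxiliary* entries are arbitrary vectors of length at most $\delta$.

For a node $x=a_F+hj\in F\setminus\mathcal S$, we write $\Lambda_x,\Xi_x$ for $\Lambda_j,\Xi_j$. We define

$$
N_h[z]=\sum_{x\notin\mathcal S}\big(\Xi_x\cdot\nabla^2z(x)\,n\big)\,\phi_x\in V_h^\partial,
$$

where the sum runs over boundary nodes. By (3),

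$$
|N_h[z]|\le c(d+h)^{\theta-1}\le c(r+h)^{\theta-1}. \tag{11}
$$

Let $Q_{\rm ad}=\{q\in L^2(\partial\Omega):q_a\le q\le q_b\}$. The next lemma is a constrained version of the decay of inverses of band matrices [7].

**Lemma 5.** *Let $\Pi$ be the $L^2(\partial\Omega)$ projection onto $V_h^\partial$ or onto $V_h^\partial\cap Q_{\rm ad}$. If $|(g_1-g_2,\phi_x)_{\partial\Omega}|\le t\,h^2\eta_h(x)$ at all boundary nodes, then $|\Pi g_1-\Pi g_2|\le ct\,\eta_h$ on $\partial\Omega$.*

*Proof.* Let $M_h$ be the boundary mass matrix and $\mathbf g_i$ the vector of moments $(g_i,\phi_x)_{\partial\Omega}$. The nodal vector of $\Pi g_i$ is the fixed point of

$$
\mathbf q\mapsto P\big(\mathbf q-\tau h^{-2}(M_h\mathbf q-\mathbf g_i)\big),
$$

where $P$ is omitted in the unconstrained case. For a fixed small $\tau>0$, this map is an $\ell^2$ contraction with a factor $\gamma<1$ independent of $h$. It couples only neighboring nodes.

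Change a single moment, at the node $y$, by $h^2\beta$, and start the new iteration at the old fixed point. The $k$th increment has norm at most $c\gamma^k|\beta|$ and is supported within distance $ckh$ of $y$. So the fixed point changes at $x$ by at most $c\,e^{-c'|x-y|/h}|\beta|$. We change the moments one at a time and sum, using $\eta_h(y)\le(1+|x-y|/h)\,\eta_h(x)$. ∎

**Theorem 1.** *Let $0<\theta<\theta_\Omega$, and let $z\in H_0^1(\Omega)$ solve $-\Delta z=f\in C^{0,\theta}(\bar\Omega)$. For every disturbed mesh and every choice of the auxiliary entries,*

$$
\big|\partial_n^hz_h-\partial_nz-hN_h[z]\big|\le c\,\eta_h\qquad\text{on }\partial\Omega .
$$

*Proof.* Put $e=z-z_h$ and $b=(\nabla^2z)n$, and choose $\theta<\theta'<\theta_\Omega$. Lemma 1 with an exponent above $\theta'$, estimate (6) and an inverse estimate give

$$
\|e\|_{L^\infty(\Omega)}+h\|\nabla e\|_{L^\infty(\Omega)}\le ch^{1+\theta'}.
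$$

Lemma 1 also gives

$$
|\partial_nz-i_h\partial_nz|\le c\,\eta_h. \tag{12}
$$

Let $x$ be a boundary node with $r=r(x)\ge c_1h$, where $c_1$ is large. In a ball of radius $c_2r$ about $x$, the mesh coincides with the scaled half-space mesh. We apply Lemma 4 to $h^{-2}z(x+h\,\cdot)$ with $R=c_2r/h$ and $\vartheta=1-\theta'+\theta$. Since $\vartheta>\theta$, the right-hand side of that lemma is at most

$$
c(h/r)^\vartheta\big(h^{\theta'-1}+r^{\theta-1}\big)+ch^\theta/r\le ch^\theta/r .
$$

Scaling back, we obtain

$$
|(\nabla e,\nabla\phi_x)+h^3\Lambda_x\cdot b(x)|\le ch^2\eta_h(x). \tag{13}
$$

By (3), $b$ varies by at most $ch^\theta/r$ on the support of $\phi_x$. So (10) gives

$$
(hN_h[z],\phi_x)_{\partial\Omega}=h^3\Lambda_x\cdot b(x)+O(h^2\eta_h(x)).
$$

In view of (5) and (12), the function $D_h=\partial_n^hz_h-i_h\partial_nz-hN_h[z]\in V_h^\partial$ satisfies

$$
|(D_h,\phi_x)_{\partial\Omega}|\le ch^2\eta_h(x).
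$$

If $r(x)<c_1h$, then $\eta_h(x)$ is comparable to $h^\theta$. The same bound then follows directly from (5), (11), (12) and the estimate for $\nabla e$. Lemma 5 yields $|D_h|\le c\eta_h$, and (12) gives the assertion. ∎

## 5 Random disturbances

From now on, the displacements and the auxiliary entries are independent, with a common law $\nu$ on the closed ball of radius $\delta$. The Dirac measure at zero is allowed. The meshes for different $h$ are defined on one probability space and may depend on each other in any way.

**Lemma 6.** *There holds $\mathbb E\Lambda=\mathbb E\Xi=0$.*

*Proof.* Let $x_0$ be the barycenter of $F$ and $b\in\mathbb R^3$. Let $z$ be the product of $p_b(\cdot-x_0)$ with a smooth cutoff that has small support and equals one on a ball $B$ about $x_0$. Choose $0\le\psi\in C_c^\infty(B)$ with $\psi(x_0)>0$.

The harmonic extension $u$ of $\psi|_{\partial\Omega}$ belongs to $H^2(\Omega)$. The gradient of $e=z-z_h$ is orthogonal to $\nabla u$ and to $\nabla V_h$. Summing over the boundary nodes, we get

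$$
\sum_x\psi(x)(\nabla e,\nabla\phi_x)=(\nabla e,\nabla i_hu)=(\nabla e,\nabla(i_hu-u))=O(h^2).
$$

By (13), $h^2\sum_x\psi(x)\Lambda_x\cdot b=O(h^\theta)$. All $\Lambda_x$ have the same law, and $h^2\sum_x\psi(x)$ has a positive limit. Taking expectations gives $\mathbb E\Lambda\cdot b=0$. The claim for $\Xi$ follows from (10). ∎

**Lemma 7.** *Let $\Phi$ be real valued and quasi-local with $\mathbb E\Phi=0$. Let $J\subset\mathbb L_0$ have at most $ch^{-2}$ elements, and let $w_j$, $j\in J$, be deterministic elements of a Hilbert space. For $1\le p<\infty$ and $\varepsilon>0$,*

$$
\Big(\mathbb E\Big\|\sum_{j\in J}\Phi_jw_j\Big\|^p\Big)^{1/p}\le ch^{-\varepsilon}\Big(\sum_{j\in J}\|w_j\|^2\Big)^{1/2}.
$$

*The same holds for quasi-local functions of finitely many independent configurations.*

*Proof.* Let $\Phi^{(k)}$ be the conditional expectation of $\Phi$ given the entries with $|j|\le2^k$, and let $\Phi^{(-1)}=0$. The differences $\Psi^{(k)}=\Phi^{(k)}-\Phi^{(k-1)}$ are centered, are bounded by $c2^{-k\vartheta}$, and sum to $\Phi$.

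Split $J$ into at most $c\min(4^k,h^{-2})$ classes whose points have mutual distances above $2^{k+1}$. Within a class the variables $\Psi_j^{(k)}$ are independent. By symmetrization and the Kahane–Khintchine inequality [11], the $L^p$ norm of the sum over one class is at most $c2^{-k\vartheta}(\sum_{\rm class}\|w_j\|^2)^{1/2}$.

We sum over the classes with the Cauchy–Schwarz inequality, and then over $k$. This produces the factor

$$
c\sum_{k\ge0}2^{-k\vartheta}\min(2^k,h^{-1})\le ch^{\vartheta-1}.
$$

It remains to take $\vartheta$ close to one. ∎

Consider the random field $\mathcal X(y)=\sum_{j\in\mathbb L_0}\Xi_j\phi_j(y)$ on $\partial\mathbb H$. Its covariance $\mathbb E[\mathcal X(y)\mathcal X(y)^{\mathsf T}]$ is continuous and $\mathbb L_0$-periodic. With a period cell $C$, we define

$$
\Sigma_F=\frac1{|C|}\int_C\mathbb E\big[\mathcal X(y)\mathcal X(y)^{\mathsf T}\big]\,dy,
$$

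and we set $\Sigma=\Sigma_F$ on $F$.

**Theorem 2.** *If the support of $\nu$ contains a neighborhood of the origin, then every $\Sigma_F$ is positive definite.*

*Proof.* Suppose that $b^{\mathsf T}\Sigma_Fb=0$, and put $p=p_b$. Then $\Xi_j\cdot b=0$ almost surely, and hence $\Lambda_j\cdot b=0$ almost surely, for all $j\in\mathbb L_0$. By continuity, $\Lambda_j\cdot b=0$ for every configuration with sufficiently small entries.

We use configurations in which only the node $j_*=2v_3$ is moved, to a nearby point $X$. The proof that $b=0$ has three steps.

*Step 1: a function with zero Cauchy data.* On the undisturbed mesh,

$$
(\nabla(p-i_1p),\nabla\phi_j)=0\qquad\text{for all }j\in\mathbb L_0\cup\mathbb L_+. \tag{14}
$$

Indeed, $p-i_1p$ is $\mathbb L_0$-periodic. We may therefore integrate over one period and replace $\phi_j$ by the sum of all basis functions of its layer. Between consecutive layers, the gradient of this sum is a constant multiple of $n$. Moreover, $p-i_1p$ vanishes on the layer planes, because $p$ is affine there. This proves (14).

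After $j_*$ is moved, (14) can fail only at the fifteen vertices of its star, which lie in layers 1, 2 and 3. Hence there is $w\in V(\xi)$ with

$$
(\nabla w,\nabla\phi_j)=(\nabla(p-i_1p),\nabla\phi_j)\qquad\text{for all }j\in\mathbb L_+ .
$$

As a finite element function in $L^6(\mathbb H)$, $w$ is bounded. We apply Lemma 4, centered at any $j\in\mathbb L_0$, to $z=p$ and $z_1=i_1p+w$, and let $R\to\infty$. This gives

$$
(\nabla w,\nabla\phi_j)=\Lambda_j\cdot b=0 .
$$

Thus the nodal values of $w$ satisfy the undisturbed homogeneous equations at every node outside the star, including the boundary nodes.

*Step 2: $w$ is a multiple of $\phi_{j_*}$.* We use lattice coordinates, in which the neighbors of a node differ from it by elements of $\pm\{0,1\}^3$. Define

$$
w_l(\zeta)=\sum_{j_1,j_2}w(j_1,j_2,l)\,\zeta_1^{j_1}\zeta_2^{j_2},\qquad\zeta=(e^{ik_1},e^{ik_2}).
$$

Since $w$ has finite energy and $w_0=0$, the $L^2$ norm of $w_l$ on the torus is $O(\sqrt l)$. The equations of Step 1 become

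$$
Bw_1=0,\qquad Bw_{l+1}+Dw_l+B^*w_{l-1}=\rho_l\quad(l\ge1). \tag{15}
$$

Here $B,D,\rho_l$ are Laurent polynomials with real coefficients, $B^*(\zeta)=B(\zeta_1^{-1},\zeta_2^{-1})$, $D^*=D$, and $\rho_l=0$ for $l\ge4$. In each variable, the exponents of $B$ and $\rho_1$ lie in $\{-1,0\}$, and those of $D$ and $\rho_2$ lie in $\{-1,0,1\}$.

The Dirichlet energy is comparable to the sum of squared differences along edges. Hence $D>0$ on the torus, and the full symbol $D+2\operatorname{Re}(Be^{it})$ is comparable to $|k|^2+t^2$ on $[-\pi,\pi]^3$. Minimizing over $t$ shows that

$$
\mathcal D=D^2-4BB^*\quad\text{is comparable to }|k|^2. \tag{16}
$$

In particular $B\ne0$. By (15), $w_1=0$, and all $w_l$ are rational functions.

For almost every $\zeta$, the equation $B\mu^2+D\mu+B^*=0$ has one root inside and one root outside the unit circle. The growth bound for $w_l$ excludes the outer root. So $w_{l+1}=\mu w_l$ for $l\ge3$ with the inner root $\mu$, and

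$$
(2Bw_4+Dw_3)^2=\mathcal D\,w_3^2 .
$$

If $w_3\ne0$, unique factorization shows that $\mathcal D=Q^2$ for a real Laurent polynomial $Q$. Then $Q=i\ell(k)+O(|k|^2)$ with a real linear form $\ell$ in two variables. On the kernel of $\ell$ we get $\mathcal D=O(|k|^4)$, contrary to (16). Hence $w_l=0$ for $l\ne2$, and

$$
Bw_2=\rho_1,\qquad Dw_2=\rho_2,\qquad B^*w_2=\rho_3. \tag{17}
$$

Let $H$ be a greatest common divisor of $B$, $B^*$ and $D$. Then $H^*$ equals $H$ up to a monomial factor. Suppose that $H$ is not a monomial. As a divisor of $B$, it then has degree one, up to a monomial factor, in some variable, say $\zeta_1$. For generic $\zeta_2$ on the unit circle it has exactly one nonzero root $\zeta_1$. By the symmetry of $H$, the number $1/\bar\zeta_1$ is also a root, so $|\zeta_1|=1$. This contradicts $D>0$.

Thus $H$ is a monomial, and (17) shows that $w_2$ is a Laurent polynomial. By (16), $\mathcal D$ depends on both variables. So for each variable, either $B$ contains both exponents $-1$ and $0$, or $D$ contains both exponents $\pm1$. Comparing extreme exponents in (17) shows that $w_2$ is constant.

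*Step 3: flattening two cells.* By Step 2, for every $X$ near $j_*$ there is a finite element function $v_X$ that equals $p$ at all unmoved nodes and satisfies

$$
(\nabla v_X,\nabla\phi_j)=-(\Delta p,\phi_j) \tag{18}
$$

at all fifteen vertices of the star. The equation for $j_*$ determines $\beta=v_X(X)$ as a rational function of $X$. The other equations are then rational identities in $X$. The star is a convex polyhedron, so these identities hold for every $X$ in its interior.

The star has twelve parallelogram faces, two for each pair of generators $v_i,v_k$. Each face consists of two mesh triangles $T_1,T_2$ of equal area. Fix such a face and let $\ell_1,\ell_2$ be the affine interpolants of $p$ on $T_1,T_2$, extended to their common plane. Let $X$ approach an interior point $X_0$ of $T_1$ along the normal, at distance $t\to0$.

Only the two cells over $T_1$ and $T_2$ degenerate. Their volume is $t|T_1|/3$. On them, the derivatives of $v_X$ and $\phi_{j_*}$ in the direction $X-X_0$ are $(\beta-\ell_i(X_0))/t$ and $1/t$. Equation (18) at $j_*$ gives

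$$
t^{-1}\big(2\beta-\ell_1(X_0)-\ell_2(X_0)\big)=O(1+|\beta|),
$$

so $\beta\to\frac12(\ell_1(X_0)+\ell_2(X_0))$.

Now take the vertex of $T_1$ that does not belong to $T_2$. Its basis function vanishes on the second cell. On the first cell its derivative in the direction $X-X_0$ is $-\gamma/t$, where $\gamma>0$ is a barycentric coordinate of $X_0$. Equation (18) at this vertex gives $t^{-1}(\beta-\ell_1(X_0))=O(1)$.

Hence $\ell_1(X_0)=\ell_2(X_0)$. The two functions also agree on the diagonal, so $\ell_1=\ell_2$. The mixed second difference of $p$ over the parallelogram therefore vanishes, that is,

$$
v_i^{\mathsf T}(\nabla^2p)\,v_k=0\qquad\text{for all }i\ne k .
$$

Since the four generators sum to zero, this also holds for $i=k$. Thus $\nabla^2p=0$ and $b=0$. ∎

## 6 Discretization of the optimal control problem

Let $S_hq\in\widehat V_h$ be the discrete harmonic extension of the $L^2(\partial\Omega)$ projection of $q$ onto $V_h^\partial$. As in [15], the discrete optimal control $\bar q_h$ minimizes $J(q,S_hq)$ over $Q_{{\rm ad},h}$. Here $Q_{{\rm ad},h}=Q_{\rm ad}$ for the variational discretization and $Q_{{\rm ad},h}=Q_{\rm ad}\cap V_h^\partial$ for the cellwise linear one. All statements below cover both choices.

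We write $\bar u_h=S_h\bar q_h$ and denote the $L^2(\partial\Omega)$ projection onto $Q_{{\rm ad},h}$ by $\Pi_h$. The discrete optimality condition reads

$$
\bar q_h=\Pi_h\big(-\alpha^{-1}S_h^*(\bar u_h-u_d)\big). \tag{19}
$$

In the notation of Section 4.1, $-S_h^*f=\partial_n^hz_h$.

We need two estimates for the state equation:

$$
\|(S-S_h)q\|_{L^2(\Omega)}\le ch^{1/2}\|q\|_{L^2(\partial\Omega)},\qquad\|(S-S_h)\bar q\|_{L^2(\Omega)}\le ch^{1+s}\quad(0<s<s_\Omega). \tag{20}
$$

The first is contained in [15, Theorem 13]. For the second, let $v_h$ be the Scott–Zhang interpolant [19] of $\bar u\in H^{1+s}(\Omega)$. We apply the first estimate to $\bar q-v_h$, whose boundary norm is $O(h^{1/2+s})$. The Aubin–Nitsche argument bounds the remaining term by

$$
\|(S-S_h)v_h\|_{L^2(\Omega)}\le ch\|\nabla(v_h-Sv_h)\|_{L^2(\Omega)}\le ch\|\nabla(v_h-\bar u)\|_{L^2(\Omega)}\le ch^{1+s}.
$$

The middle inequality holds because $v_h-Sv_h$ is the energy projection of $v_h-\bar u$ onto $H_0^1(\Omega)$.

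### 6.1 Expansion of the error

Put

$$
N_h=\alpha^{-1}N_h[\bar z]=\sum_{x\notin\mathcal S}\big(\Xi_x\cdot\bar b(x)\big)\phi_x .
$$

By Lemma 6, $\mathbb EN_h=0$.

We use $X_h$ for generic nonnegative random variables with $\sup_h\mathbb EX_h^p<\infty$ for all $p<\infty$. By Markov's inequality and the Borel–Cantelli lemma, $h^\varepsilon X_h\to0$ almost surely for every $\varepsilon>0$.

**Theorem 3.** *Let $0<\theta<\theta_\Omega$ and $0<s<s_\Omega$. Then*

$$
\bar q_h-\bar q=h\,\mathbf 1_{\mathcal I}N_h+R_h'+R_h'',
$$

*where $|R_h'|\le c\,\eta_h$ on $\partial\Omega$ and*

$$
\|R_h''\|_{L^2(\partial\Omega)}+\|\bar u-\bar u_h\|_{L^2(\Omega)}\le h^{1+s}X_h+ch\,m(ch)^{1/2}.
$$

*Proof.* Define

$$
g_h=-\alpha^{-1}S_h^*(\bar u-u_d),\qquad\tilde q_h=\Pi_hg_h,\qquad G_h=i_hg+hN_h .
$$

We first expand $\tilde q_h$ and then compare it with $\bar q_h$.

*Step 1: the projection.* Theorem 1 and (12) give $|g_h-G_h|+|g-i_hg|\le c\eta_h$. Set

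$$
R_h'=\Pi_hg_h-\Pi_hG_h+\mathbf 1_{\mathcal I}(i_hg-g).
$$

Then $|R_h'|\le c\eta_h$. For the variational discretization this follows from the Lipschitz continuity of $P$, and for the cellwise linear one from Lemma 5. The function $R_h'$ does not depend on $\theta$, so the bound holds for every admissible $\theta$.

The function $g$ vanishes on the edges of $\Omega$, and $|G_h-g|\le ch^\theta$. Hence both $g$ and $G_h$ take values in $(q_a,q_b)$ on a fixed neighborhood of these edges. Away from the edges, $g$ is Lipschitz continuous, and $|G_h-g|\le ch$ by (11).

Call a boundary triangle regular if all values of $g$ and $G_h$ on it lie in one component of $\mathbb R\setminus\{q_a,q_b\}$. Let $Z$ be the union of the other triangles. On each of these, both functions are within $ch$ of one of the bounds. Thus $|Z|\le m(ch)$. Outside $Z$,

$$
P(G_h)-\bar q=\mathbf 1_{\mathcal I}(G_h-g),\qquad i_hP(G_h)=P(G_h),
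$$

and on $Z$ both identities hold up to $O(h)$.

For the variational discretization, $\Pi_hG_h=P(G_h)$. For the cellwise linear one, $\hat q=i_hP(G_h)$ is admissible, so

$$
\|\Pi_hG_h-\hat q\|_{L^2(\partial\Omega)}^2\le(G_h-\hat q,\Pi_hG_h-\hat q)_{\partial\Omega}.
$$

The integrand on the right is nonpositive outside $Z$, and $|G_h-\hat q|\le ch$ on $Z$. Hence $\|\Pi_hG_h-\hat q\|_{L^2(\partial\Omega)}\le ch|Z|^{1/2}$. In both cases we arrive at

$$
\tilde q_h-\bar q=h\,\mathbf 1_{\mathcal I}N_h+R_h'+R_h^Z,\qquad\|R_h^Z\|_{L^2(\partial\Omega)}\le ch\,m(ch)^{1/2}. \tag{21}
$$

*Step 2: a negative norm.* In this step we take $s<\theta<s_\Omega$ and put $\varepsilon=\theta-s$. By (11) and (21),

$$
\|\tilde q_h-\bar q\|_{L^2(\partial\Omega)}\le ch^{1/2+\theta}.
$$

The fractional Hardy inequality [10, Section 1.4.4], applied on each coarse face, gives $\|r^{\varepsilon-1/2}\psi\|_{L^2(\partial\Omega)}\le c\|\psi\|_{H^{1/2}(\partial\Omega)}$. Therefore

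$$
\|R_h'\|_{H^{-1/2}(\partial\Omega)}\le ch^{1+\theta}\|(r+h)^{-1/2-\varepsilon}\|_{L^2(\partial\Omega)}\le ch^{1+s}.
$$

The embedding $H^{1/2}(\partial\Omega)\subset L^4(\partial\Omega)$ gives $\|\mathbf 1_{\mathcal I}\phi_x\|_{H^{-1/2}(\partial\Omega)}\le ch^{3/2}$. By (3), $h^2\sum_{x\notin\mathcal S}|\bar b(x)|^2\le ch^{2\theta-1}$. We apply Lemma 7 in $H^{-1/2}(\partial\Omega)$, to each coarse face and each component of $\Xi$, and obtain

$$
\|h\,\mathbf 1_{\mathcal I}N_h\|_{H^{-1/2}(\partial\Omega)}\le h^{1-\varepsilon}\Big(h^3\sum_{x\notin\mathcal S}|\bar b(x)|^2\Big)^{1/2}X_h\le h^{1+s}X_h .
$$

Now (4), (20) and (21) imply

$$
\begin{aligned}
\|\bar u-S_h\tilde q_h\|_{L^2(\Omega)}&\le ch^{1+s}+ch^{1/2}\|\tilde q_h-\bar q\|_{L^2(\partial\Omega)}+c\|\tilde q_h-\bar q\|_{H^{-1/2}(\partial\Omega)}\\
&\le h^{1+s}X_h+ch\,m(ch)^{1/2}.
\end{aligned} \tag{22}
$$

*Step 3: supercloseness.* Put $w_h=S_h(\bar q_h-\tilde q_h)$. Projections onto closed convex sets are firmly nonexpansive, so (19) gives

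$$
\alpha\|\bar q_h-\tilde q_h\|_{L^2(\partial\Omega)}^2\le(\bar u-\bar u_h,w_h)=(\bar u-S_h\tilde q_h,w_h)-\|w_h\|_{L^2(\Omega)}^2 .
$$

Consequently,

$$
\|\bar q_h-\tilde q_h\|_{L^2(\partial\Omega)}+\|\bar u-\bar u_h\|_{L^2(\Omega)}\le c\|\bar u-S_h\tilde q_h\|_{L^2(\Omega)}.
$$

The theorem follows from (21) and (22) with $R_h''=R_h^Z+\bar q_h-\tilde q_h$. ∎

### 6.2 The limit and its consequences

For a measurable set $G\subset\partial\Omega$, define $\kappa(G)\ge0$ by

$$
\kappa(G)^2=\int_{G\cap\mathcal I}\bar b^{\mathsf T}\Sigma\,\bar b .
$$

**Theorem 4.** *Assume strict complementarity. Let $G\subset\partial\Omega$ be measurable, and suppose that $\omega_\Omega<2\pi/3$ or $\operatorname{dist}(G,\mathcal S)>0$. Then $\kappa(G)<\infty$ and*

$$
h^{-1}\|\bar q_h-\bar q\|_{L^2(G)}\to\kappa(G)
$$

*almost surely and in $p$th mean for every $p<\infty$. More generally, if $\bar q_h^{(1)},\dots,\bar q_h^{(k)}$ are computed on independently disturbed meshes and $t_1,\dots,t_k\in\mathbb R$, then in the same sense*

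$$
h^{-1}\Big\|\sum_{i=1}^kt_i\big(\bar q_h^{(i)}-\bar q\big)\Big\|_{L^2(G)}\to\Big(\sum_{i=1}^kt_i^2\Big)^{1/2}\kappa(G).
$$

*Proof.* If $\omega_\Omega<2\pi/3$, we choose $\theta>\frac12$, and then $\|\eta_h\|_{L^2(G)}\le ch^{1/2+\theta}$. If $\operatorname{dist}(G,\mathcal S)>0$, then $\|\eta_h\|_{L^2(G)}\le ch^{1+\theta}$. In both cases $r^{\theta-1}\in L^2(G)$, so $\kappa(G)$ is finite, and the remainders of Theorem 3 are $o(h)$ in $L^2(G)$ in the stated sense. It suffices to prove that

$$
\|N_h\|_{L^2(G\cap\mathcal I)}^2\to\kappa(G)^2 .
$$

We may assume that $G$ lies in one coarse face $F$.

We begin with the expectation. Uniformly on compact subsets of $F\setminus\mathcal S$,

$$
N_h(x)=\bar b(x)\cdot\mathcal X\big((x-a_F)/h\big)+o(1).
$$

The rescaled periodic covariance of $\mathcal X$ converges weakly-$*$ in $L^\infty(F)$ to its mean $\Sigma_F$. By (11), $|N_h|^2$ is dominated by $cr^{2\theta-2}\in L^1(G)$. Hence $\mathbb E\|N_h\|_{L^2(G\cap\mathcal I)}^2\to\kappa(G)^2$.

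For the fluctuation, we write

$$
\|N_h\|_{L^2(G\cap\mathcal I)}^2=\sum_{x,y}\big(\Xi_x\cdot\bar b(x)\big)\big(\Xi_y\cdot\bar b(y)\big)\int_{G\cap\mathcal I}\phi_x\phi_y .
$$

Only seven offsets $y-x$ occur, and products of shifted components of $\Xi$ are quasi-local. After subtracting the expectation, we are left with finitely many sums as in Lemma 7. Their real coefficients satisfy $|w_x|\le ch^2r(x)^{2\theta-2}$, and they vanish unless $x$ is within distance $ch$ of $G$.

In both cases of the theorem, $\sum_x|w_x|\le c$ and $\max_x|w_x|\le ch^{2\theta}$. The fluctuation is therefore at most $h^{\theta-\varepsilon}X_h$, which tends to zero for $\varepsilon<\theta$.

For the last assertion, we repeat the argument with $\sum_it_i\Xi(\xi^{(i)})$ in place of $\Xi$. The summands are independent and centered, so the covariance is multiplied by $\sum_it_i^2$. ∎

**Corollary 5.** *Assume strict complementarity and $\bar q\ne0$, and let the support of $\nu$ contain a neighborhood of the origin. Then the following statements hold almost surely.*

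1. *On every convex polyhedron, $\liminf_{h\to0}h^{-1}\|\bar q-\bar q_h\|_{L^2(\partial\Omega)}>0$.*

2. *If $\omega_\Omega<2\pi/3$, the limit (2) is positive and finite, and for two independently disturbed meshes*
$$
\frac{\|\bar q_h^{(1)}-\bar q_h^{(2)}\|_{L^2(\partial\Omega)}}{\sqrt2\,\|\bar q-\bar q_h^{(1)}\|_{L^2(\partial\Omega)}}\to1 .
$$

*Proof.* We have $\nabla_\tau\bar q=0$ almost everywhere outside $\mathcal I$. Theorem 2 thus gives $\kappa(G)\ge c\|\nabla_\tau\bar q\|_{L^2(G)}$ with $c>0$. The control $\bar q$ is continuous, is locally Lipschitz inside the faces, and vanishes on the edges. As $\bar q\ne0$, there is a compact set $G\subset\partial\Omega\setminus\mathcal S$ with $\kappa(G)>0$. Theorem 4 on this set proves the first claim. The second follows from Theorem 4 with $G=\partial\Omega$ and $(t_1,t_2)=(1,-1)$. ∎

**Corollary 6.** *Assume that $m(t)\le ct$ for $t>0$. For every law $\nu$ on the ball of radius $\delta$, and for $0<\theta<\theta_\Omega$, $0<s<s_\Omega$ and $1\le p<\infty$,*

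$$
\|\mathbb E\bar q_h-\bar q\|_{L^2(\partial\Omega)}\le ch^{1/2+\theta},\qquad\big(\mathbb E\|\bar u-\bar u_h\|_{L^2(\Omega)}^p\big)^{1/p}\le ch^{1+s}.
$$

*In particular, $\|\bar q-\bar q_h\|_{L^2(\partial\Omega)}\le ch^{1/2+\theta}$ on the undisturbed meshes.*

*Proof.* The estimate for the state is contained in Theorem 3. For the control, we apply that theorem with $\max(0,\theta-\frac12)<s<s_\Omega$ and take expectations. The leading term drops out because $\mathbb EN_h=0$, and $\|\eta_h\|_{L^2(\partial\Omega)}\le ch^{1/2+\theta}$. The undisturbed meshes correspond to the Dirac measure at zero. ∎

**Remark.** On the cube, $\theta_\Omega=1$. Under the assumptions of Corollaries 5 and 6, the control therefore converges with every order below $3/2$ on the undisturbed meshes and with order exactly one on the disturbed meshes, while its expectation keeps the higher order. For $\omega_\Omega\ge2\pi/3$ we have not determined the asymptotics of the error near the edges. Disturbances that move the boundary nodes are not covered either.
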